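# Sharp Thresholds for the $k$-core Estimator on Correlated Scale-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavy a degree tail the $k$-core estimator for graph matching can tolerate, for fixed $k\ge3$ and constant correlation. For Chung–Lu graphs that satisfy the minimum degree condition of Rácz and Sridhar and whose two largest weights are comparable, the estimator recovers the latent matching with high probability, however ties are broken, if and only if $\|\mathbf w\|_2\|\mathbf w\|_k=o(\|\mathbf w\|_1)$. For power-law weights with exponent in $(2,3)$, we find a sharp transition in an unexpected direction. Without a degree cutoff, the estimator is correct when the minimum expected degree of the intersection graph lies between a large constant and $(\delta_c-\epsilon)\log n$, for an explicit $\delta_c$. With random tie-breaking, it errs when this degree is $\delta\log n$ for any positive $\delta>\delta_c$. Increasing the correlation can therefore make it fail.

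## I. Introduction

The $k$-core estimator matches two correlated graphs by finding a largest common subgraph of minimum degree at least $k$. It was introduced for Erdős–Rényi graphs [2] and has become a standard subroutine [3]–[5], because with high probability its output contains no wrong pair. Rácz and Sridhar [1] proved this guarantee for all inhomogeneous random graphs with edge probabilities at most $n^{-\alpha+o(1)}$, where $\alpha>1/2$ and $k>12/(2\alpha-1)$. They asked whether the bound on the probabilities can be relaxed.

The question matters most for networks with hubs. For a power law with exponent $\tau$ and no cutoff, the bound requires $\tau>5$, whereas scale-free networks have $2<\tau<3$.

### A. Contributions

We find how far the guarantees of [1] extend. Unless stated otherwise, $k\ge3$ and the subsampling probability $s$ are fixed.

First, we replace the bound on the largest edge probability by a condition on two norms (Theorem 1). It covers every exponent $\tau>3$, already with $k=3$. Under the degree condition of [1], it is also necessary for exact matching of Chung–Lu graphs whose two largest weights are comparable (Theorem 2).

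Our main result concerns $2<\tau<3$ (Theorem 3). Let the minimum expected degree of the intersection graph be $(\delta+o(1))\log n$ and at least a large constant. Without a cutoff, the estimator is correct if $\delta$ is smaller than
$$\delta_c=\frac{k(\tau-2)-(\tau-1)}{(\tau-1)(k-\tau+1)}.$$
If $\delta$ is larger, it errs under uniform tie-breaking. We also locate the threshold for every polynomial cutoff.

The reason is as follows. Two hubs have many common neighbors, so exchanging them can produce a false $k$-core matching. In a sparse graph the exchange is costly, since it drops the hubs' neighbors of degree exactly $k$. As the degrees grow, such neighbors disappear and the exchange becomes free.

When $\delta_c>0$, the failure is specific to the estimator: a two-step variant is correct for every $\delta$ (Theorem 4).

### B. Related work

The analyses in [1]–[5] rest on showing that *no* $k$-core matching has an error. This cannot hold in the presence of large hubs. Our proof instead shows that every false $k$-core matching is smaller than the true one.

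The closest later work is by Vassaux [6]. He obtains the condition $k>2/(2\alpha-1)$, as well as the partial alignment threshold for Chung–Lu graphs with integrable weights bounded away from zero. His guarantees allow $o(n)$ errors, so they do not detect the transition studied here. Corollary 1 gives his range of $k$ with no errors.

Efficient algorithms for $2<\tau<3$ are known when seeds are given [7]–[9]. We borrow from these works the observation that vertices of large weight induce a subgraph of large minimum degree.

Three other ideas come from earlier work. The decomposition of vertex pairs into paths and cycles is taken from [2]. The use of automorphisms in converse bounds goes back to [12]. The first step of our variant maximizes a dense subgraph objective of the kind used in [10], [11].

### C. Outline

Section II defines the models and Section III states the results. Section IV proves the theorems, and Section V lists what remains open. The main counting lemma, the corollaries, and the auxiliary estimates are proved in the appendices.

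### D. Notation

For a graph $H$, we write $H[S]$ for the subgraph induced by $S$, $H-S$ for the graph with $S$ deleted, and $N_H(v)$ for the neighborhood of $v$. The set $\mathrm{core}_k(H)$ is the largest vertex set that induces minimum degree at least $k$. The restriction of a vector $\mathbf x$ to $S$ is $\mathbf x_S$. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$.

## II. Correlated Chung–Lu graphs

**Definition 1 (Correlated graphs [1]).** A parent graph $G$ on $[n]$ contains each pair $\{i,j\}$ independently with probability $p_{ij}$. Two graphs $G_1$ and $G_2'$ each keep every edge of $G$ independently with probability $s\in(0,1]$. Relabeling $G_2'$ by an independent uniform permutation $\pi_*$ gives $G_2$. We observe $(G_1,G_2)$.

In the *Chung–Lu model* [13] with weights $w_1\ge\dots\ge w_n>0$, we take $p_{ij}=\min\{1,w_iw_j/\|\mathbf w\|_1\}$.

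**Definition 2 (Power-law model).** Fix $s\in(0,1]$, $\tau>2$, $\beta\in(0,\frac1{\tau-1}]$ and $\delta\in[0,\infty)$. Let $d=d(n)$ be bounded away from zero, with $d/\log n\to\delta$. The power-law model is the Chung–Lu model with
$$w_i=\frac d{s^2}\,\omega_i,\qquad \omega_i:=\min\{(n/i)^{1/(\tau-1)},\,n^\beta\}.$$

The choice $\beta=1/(\tau-1)$ means that there is no cutoff. The minimum expected degree of $G_1\cap G_2'$ is $(1+o(1))d$. The hypothesis of [1] on the edge probabilities amounts to $\beta<1/4$.

## III. Results: the limits of the $k$-core estimator

### A. Correctness of the $k$-core estimator

A *matching* $(M,\mu)$ is an injection $\mu:M\to[n]$ with $M\subseteq[n]$. Its intersection graph $G_1\wedge_\mu G_2$ joins $i,j\in M$ when $\{i,j\}\in G_1$ and $\{\mu(i),\mu(j)\}\in G_2$. It is a *$k$-core matching* if this graph has minimum degree at least $k$. An *error* is a pair $(u,v)$ with $u\ne v$ and $\mu(u)=\pi_*(v)$. We write
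$$I:=G_1\wedge_{\pi_*}G_2,\qquad K:=\mathrm{core}_k(I).$$

The $k$-core estimator returns an arbitrary $k$-core matching of maximum size. A $k$-core matching without errors is a restriction of $\pi_*|_K$.

**Definition 3 (Success and failure).** The estimator *succeeds* if $\pi_*|_K$ is the only $k$-core matching of maximum size. It *fails under uniform tie-breaking* if a uniformly chosen $k$-core matching of maximum size has an error.

Our main tool bounds the number of errors inside a set $L$ in terms of the number of other errors. Call an error $(u,v)$ *light* if $u,v\in L$, and *heavy* otherwise.

**Lemma 1.** *Let $k\ge3$. In Definition 1, suppose that $sp_{ij}\le x_ix_j$ for all $i\ne j$, where $\mathbf x\in(0,\infty)^n$. Let $L\subseteq[n]$ be nonempty, with $\rho:=\|\mathbf x\|_2\|\mathbf x_L\|_k\le1/216$. For $m\ge1$ and $t\ge0$, the probability that some $k$-core matching has exactly $m$ light errors and $t$ heavy errors is at most*
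$$n^{2t}\,C^{m+t}\rho^{km/2},$$
*where $C$ depends only on $k$.*

The proof is in Appendix A. Taking $L=[n]$ and $t=0$, and summing over $m$, gives the following theorem. Here $s$ may depend on $n$.

**Theorem 1.** *Fix $k\ge3$. If $sp_{ij}\le x_ix_j$ for all $i\neq j$ and $\|\mathbf x\|_2\|\mathbf x\|_k\to0$, then whp no $k$-core matching has an error. In particular, the estimator succeeds whp.*

**Corollary 1.** *For fixed $k\ge3$, the estimator succeeds whp in each of the following cases:*

*(a) $\max p_{ij}\le n^{-\alpha+o(1)}$, with $\alpha\in(1/2,1]$ and $k>2/(2\alpha-1)$;*

*(b) the power-law model with $\tau>3$.*

### B. Exact graph matching

Under the degree condition of [1], we have $K=[n]$ whp, so success means exact recovery. In this regime the norm condition cannot be weakened.

**Theorem 2.** *Fix $k\ge3$, $s\in(0,1]$ and $\epsilon>0$. Consider a Chung–Lu model with $w_1^2\le\|\mathbf w\|_1$, $w_1=O(w_2)$ and $w_ns^2\ge(1+\epsilon)\log n$. Then $K=[n]$ whp, and the estimator succeeds whp if and only if*
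$$\|\mathbf w\|_2\,\|\mathbf w\|_k=o(\|\mathbf w\|_1).$$

**Remark 1.** Letting $k$ depend on $n$, or on the data, does not extend the exact recovery theorem of [1] to $\alpha=1/2$. Take $w_n=2s^{-2}\log n$, and let all other weights be $\sqrt n\log n$. Then whp:

- vertex $n$ has degree $O(\log n)$ in $I$, and all other degrees exceed $\sqrt n$;
- vertices $1$ and $2$ are not adjacent to $n$, and have $\Theta(\log^2n)$ common neighbors.

If $\pi_*$ is a $k$-core matching, then $k=O(\log n)$. By Lemma 2 below, exchanging $1$ and $2$ gives another one.

### C. Scale-free graphs

For $2<\tau<3$, define
$$\theta:=\frac{1-(3-\tau)\beta}2,\qquad \delta_c:=\frac{k\theta-1}{k-\tau+1}.$$
Without a cutoff, $\theta=(\tau-2)/(\tau-1)$ and $\delta_c$ is the value given in the introduction.

**Theorem 3.** *Fix $k\ge3$ and consider the power-law model with $2<\tau<3$. There is a constant $d_0=d_0(k,\tau)$ such that the following hold.*

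*(a) If $\min\{\delta,\beta\}<\delta_c$ and $d\ge d_0$, then whp the estimator succeeds and $|K|\ge n/2$.*

*(b) If $\min\{\delta,\beta\}>\delta_c$, then whp the estimator fails under uniform tie-breaking. If moreover $\delta=0$, then every estimator agrees with $\pi_*$ on all of $K$ with probability $o(1)$.*

For example, take $\tau=5/2$, no cutoff, $k=13$ and $w_n=\log n$, so that $\delta=s^2$. With the same parent graph, the estimator succeeds for $s^2<20/69$ and fails for $s^2>20/69$.

**Corollary 2.** *Fix $k\ge3$ and consider the power-law model with no cutoff and $\delta>1$. If $\tau>3$, the estimator returns $\pi_*$ whp. If $2<\tau<3$, it fails whp under uniform tie-breaking.*

The estimator can be repaired by first fixing a dense part of the matching.

**Definition 4 (Anchored estimator).** Choose a matching that maximizes the *score* $|E(G_1\wedge_\mu G_2)|-k|M|$. Return a largest $k$-core matching that extends it.

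Deleting a vertex of degree less than $k$ raises the score. The first step therefore yields a $k$-core matching, and the second step is well defined.

**Theorem 4.** *Fix $k\ge3$ and consider the power-law model with $2<\tau<3$ and $\delta_c>0$. For every $\delta\geq0$, whp the anchored estimator returns $\pi_*|_K$, however ties are broken. If $\delta>1$, it returns $\pi_*$ whp.*

## IV. Proofs: locating the thresholds

Unless stated otherwise, we relabel $G_2$ so that $\pi_*$ is the identity. For a matching $(M,\mu)$, let $M_0:=\{v\in M:\mu(v)=v\}$.

We use the following Chernoff bounds for a sum $Z$ of independent Bernoulli variables with mean $\lambda$:
$$\begin{aligned}&\mathbb P(Z\le\lambda/2)\le e^{-\lambda/8},\\ &\mathbb P(Z\ge r)\le2^{-r}\quad\text{for } r\ge6\lambda,\\ &\mathbb P(Z\le k)\le e^{-\lambda}(e\lambda/k)^k\quad\text{for }\lambda\ge k.\end{aligned}\tag{1}$$

All our lower bounds use the following construction.

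**Lemma 2.** *Suppose that distinct $u,v\in K$ have $k$ common neighbors in $I[K]$. Suppose also that every neighbor of $u$ or $v$ in $I[K]$ has degree greater than $k$ in $I[K]$. Then the map on $K$ that exchanges $u$ and $v$ is a $k$-core matching.*

*Proof.* After the exchange, $u$ and $v$ remain adjacent to their common neighbors. Any other vertex loses an edge only if it is adjacent to exactly one of $u$ and $v$, and then it loses at most one. ∎

### A. Exact recovery

*Proof of Theorem 2.* Every expected degree in $I$ is at least $s^2w_n-1$. By (1) and a union bound, whp all degrees exceed $k$, so $K=[n]$. Sufficiency follows from Theorem 1 with $x_i=w_i/\|\mathbf w\|_1^{1/2}$.

For necessity, put $x_i:=sw_i/\|\mathbf w\|_1^{1/2}\le1$, so that $I$ has edge probabilities $x_ix_j$. Pass to a subsequence on which $\|\mathbf x\|_2\|\mathbf x\|_k$ is bounded away from zero.

Let $A$ consist of $1$ and the even indices, and let $J:=[n]\setminus A$. Since the weights are ordered,
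$$\|\mathbf x_A\|_k^k\ge\tfrac12\|\mathbf x\|_k^k,\qquad\|\mathbf x_J\|_2^2\ge\tfrac12\|\mathbf x\|_2^2-1.$$
Also $\|\mathbf x\|_2^2\ge s^2w_n\to\infty$.

For $j\in J$ and $u\in A$, set $b_j:=x_j/\|\mathbf x_J\|_2$ and $a_u:=\lambda x_u\|\mathbf x_J\|_2$. Choose $\lambda\le1$ so that $\|\mathbf a\|_k$ is a constant in $(0,1]$. Thinning $I$ gives a bipartite subgraph with edge probabilities $a_ub_j$.

Let $Z$ count its copies of $K_{2,k}$ that have two vertices in $A$. Then
$$\mathbb EZ=\sum_{u<v}a_u^ka_v^k\;\cdot\sum_{T\subseteq J,\,|T|=k}\ \prod_{j\in T}b_j^2 .$$
The first factor is at least $\frac12\|\mathbf a\|_k^k(\|\mathbf a\|_k^k-a_1^k)$. This is bounded away from zero because $a_1=O(a_2)$. The second factor tends to $1/k!$, because $\|\mathbf b\|_2=1$ and $\max b_j\to0$.

In a union of two copies, the vertices in $A$ have degree at least $k$ and those in $J$ have degree at least $2$. Since $\|\mathbf a\|_k\le1$ and $\|\mathbf b\|_2=1$, each of the finitely many overlap patterns contributes at most $1$ to $\mathbb EZ^2$.

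Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ is bounded away from zero. When $Z>0$ and all degrees exceed $k$, Lemma 2 gives a second $k$-core matching of size $n$. ∎

### B. Properties of the degrees and the core

For the rest of this section we work in the power-law model with $2<\tau<3$. Write $\omega(S):=\sum_{i\in S}\omega_i$, $\Omega:=\omega([n])$ and $\bar\omega:=(\tau-1)/(\tau-2)$. Note that $d=n^{o(1)}$. The edge probabilities of $I$ are
$$q_{ij}=\min\{s^2,\ d\omega_i\omega_j/\Omega\}.$$

For $0<b\le\beta$, let $B_b:=\{i:\omega_i\ge n^b\}$, so that $|B_b|=\lfloor n^{1-(\tau-1)b}\rfloor$. Comparing sums with integrals gives
$$n\le\Omega\le\bar\omega n,\qquad \omega(S)\le\bar\omega n\,(|S|/n)^{1/\bar\omega},\tag{2}$$
$$\sum_i\omega_i^2=O\big(n^{1+(3-\tau)\beta}\big),\qquad\sum_{i:\,\omega_i\le n^b}\omega_i^k=O\big(n^{1+(k-\tau+1)b}\big).\tag{3}$$

The next four lemmas are proved in Appendix C.

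**Lemma 3.** *Fix $0<b<\min\{\beta,1-\beta\}$. Whp the following hold for all distinct $u,v$.*

*(i) If $u\in B_b$, then $u$ has at least $n^{-(\tau-2)b-o(1)}\omega_u\ge n^{(3-\tau)b-o(1)}$ neighbors in $I[B_b]$. In particular, $B_b\subseteq K$ and its vertices have degree greater than $k$ in $I[K]$.*

*(ii) In $G$, vertex $u$ has at most $n^{o(1)}\omega_u$ neighbors, of which at most $n^{o(1)}(1+n^{-(\tau-2)b}\omega_u)$ lie in $B_b$.*

*(iii) In $G$, vertices $u$ and $v$ have at most $n^{o(1)}(1+n^{b+\beta-1}\omega_u)$ common neighbors outside $B_b$.*

**Lemma 4.** *For each $\zeta\in(0,1/2]$ there is $d_1=d_1(\zeta,k,\tau)$ such that, if $d\ge d_1$, then whp $|\mathrm{core}_k(I-U)|\ge(1-\zeta)n$ for all $U$ with $|U|\le\zeta n/3$.*

**Lemma 5.** *There is $d_0=d_0(k,\tau)$ such that, if $d\ge d_0$, then whp $|K|\ge n/2$ and every component of $I-K$ has at most $\log n$ vertices.*

**Lemma 6.** *Fix $\epsilon\in(0,1)$. Let $Y$ be the last $\lceil n^{1-\epsilon}\rceil$ vertices, and let $Y'$ be the set of isolated vertices of $G[Y]$. Whp $|Y'|\ge|Y|/2$. Given $G[Y]$, the neighborhoods of the vertices $y\in Y'$ are independent, and each $k$-set $T\subseteq[n]\setminus Y$ satisfies*
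$$\mathbb P\big(N_I(y)=T\mid G[Y]\big)\ge n^{-\delta-o(1)}\prod_{j\in T}\frac{\omega_j}n .$$
*If $\delta=0$, the same bound holds for the event $N_I(y)=N_G(y)=T$.*

The threshold is governed by the function
$$\Phi(a):=1-(\tau-1)a+k(a-\theta)=(k-\tau+1)(a-\delta_c).$$
To see this, put $x_i:=w_i/\|\mathbf w\|_1^{1/2}=n^{-1/2+o(1)}\omega_i$. By (3), for $0<a\le\beta$ and $L\subseteq\{i:\omega_i\le n^a\}$,
$$\big(\|\mathbf x\|_2\|\mathbf x_L\|_k\big)^k\le n^{\Phi(a)+o(1)}.\tag{4}$$

Since $(\tau-1)\beta\le1$, we also have
$$0<a\le\beta\ \text{ and }\ \Phi(a)<0\quad\Longrightarrow\quad a<\theta\le1-\beta.\tag{5}$$

### C. Success below the threshold

We first show that all errors are controlled by the errors at hubs.

**Lemma 7.** *Fix $0<b<a<\min\{\beta,\delta_c\}$. For a matching, let $Q$ be the set of vertices of $B_a$ that occur in an error, in either coordinate. Whp every $k$-core matching has the following properties.*

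*(i) $\sum_{\text{errors }(u,v)}(n^a+\omega_u)=O(\omega(Q))$. In particular, there are no errors if $Q=\emptyset$.*

*(ii) There are at most $n^{b-a+o(1)}\omega(Q)$ triples $(u,v,y)$ such that $(u,v)$ is an error and $y\notin B_b$ is a common neighbor of $u$ and $v$ in $G$.*

*Proof.* Apply Lemma 1 with $L=[n]\setminus B_a$. Since $\Phi(a)<0$, (4) gives $\rho^{k/2}\le n^{-c}$ for a constant $c\in(0,1)$. Summing the bound of Lemma 1 over $m\ge1$ and $t\le cm/4$ gives at most
$$\sum_{m\ge1}(m+1)(C^2n^{-c/2})^m=o(1).$$
So whp every $k$-core matching has $m\le4t/c$.

Each vertex occurs in at most two errors, so $t\le2|Q|$. The total number of errors is therefore $O(|Q|)=O(n^{-a}\omega(Q))$. Distinct errors have distinct first coordinates $u$, and each satisfies $\omega_u<n^a$ or $u\in Q$. This proves (i).

By (5) and Lemma 3(iii), an error $(u,v)$ lies in at most $n^{b-a+o(1)}(n^a+\omega_u)$ triples. Part (ii) now follows from (i). ∎

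*Proof of Theorem 3(a).* Lemma 5 gives $|K|\ge n/2$. If $\beta<\delta_c$, apply Theorem 1, using (4) with $a=\beta$ and $L=[n]$.

Otherwise $\delta<\delta_c\le\beta$. Fix $a\in(\delta,\delta_c)$ and $\epsilon>0$ with
$$(k+1)\epsilon<a-\delta.\tag{6}$$

Call $y\notin B_\epsilon$ a *pin* if it has exactly $k$ neighbors in $I$, all of them in $B_\epsilon$. Pins belong to $K$ by Lemma 3(i).

Fix $h\in B_a$, and sum the bound of Lemma 6 over the $k$-sets $T\subseteq B_\epsilon$ that contain $h$. Since $|B_\epsilon|\,n^{\epsilon-1}\ge n^{-\epsilon}$, each $y\in Y'$ is a pin adjacent to $h$ with probability at least $n^{-1-\delta-(k-1)\epsilon-o(1)}\omega_h$. By (6), the expected number of such pins is at least a positive power of $n$. By (1) and a union bound, whp
$$\text{every }h\in B_a\text{ is adjacent in }I\text{ to at least }n^{-\delta-k\epsilon-o(1)}\omega_h\text{ pins.}\tag{7}$$

Assume (7) and the conclusions of Lemmas 3, 5 and 7, with $b=\epsilon$. Let $(M,\mu)$ be a $k$-core matching with an error, so that $Q\ne\emptyset$. We show that $|M|<|K|$.

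Let $X$ consist of $M\setminus M_0$ together with all vertices $y$ that occur in the triples of Lemma 7(ii). Then
$$|X|\le n^{\epsilon-a+o(1)}\omega(Q).$$
If $y\in M_0$ is adjacent in $G_1\wedge_\mu G_2$ to some $u\notin M_0$, then $y$ is a common neighbor of $u$ and $\mu(u)$ in $G$. Hence
$$\text{every }y\in M\setminus(X\cup B_\epsilon)\text{ satisfies }|N_I(y)\cap M_0|\ge k.\tag{8}$$

*Vertices gained.* Let $R$ be a component of $I-K$ that avoids $X$. It also avoids $B_\epsilon\subseteq K$. By (8), the set $K\cup(R\cap M)$ induces minimum degree at least $k$ in $I$. Since $K$ is maximal, $R\cap M=\emptyset$. Lemma 5 therefore gives
$$|M\setminus K|\le|X|\log n.$$

*Vertices lost.* The sets $Q$ and $M_0$ are disjoint, so a pin adjacent to $Q$ has fewer than $k$ neighbors in $M_0$. By (8), it lies in $X$ or outside $M$. Each pin has only $k$ neighbors, so (7) gives
$$|K\setminus M|\ge\tfrac1k\,n^{-\delta-k\epsilon-o(1)}\omega(Q)-|X|.$$

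By (6), the loss exceeds the gain for large $n$. ∎

### D. Failure above the threshold

*Proof of Theorem 3(b).* We show that, for each fixed $r$, whp there are $r$ disjoint pairs that satisfy Lemma 2.

This suffices for the first claim. If some $k$-core matching is larger than $K$, then all maximizers have errors. Otherwise at least $r$ maximizers have errors and exactly one has none.

**Case $\delta>0$.** Fix $a$ with $\max\{0,\delta_c\}<a<\min\{\delta,\beta\}$, so that $\Phi(a)>0$. Fix $b\in(a,\beta)$ with $k(3-\tau)(\beta-b)<\Phi(a)$, and fix $0<\epsilon<\min\{a,1-\beta,(\delta-a)/3\}$. Put
$$A:=\{i:n^a\le\omega_i<2n^a\},\qquad J:=B_b.$$
These are disjoint subsets of $B_\epsilon$, and $|A|=\Theta(n^{1-(\tau-1)a})$.

Call $y\notin B_\epsilon$ *weak* if it has at most $k$ neighbors in $I$ that belong to $K_y:=\mathrm{core}_k(I-(A\cup\{y\}))$. We have $K_y\subseteq K$. Together with Lemma 3(i), this shows that whp every vertex that is not weak lies in $K$ and has degree greater than $k$ in $I[K]$.

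Since $d\to\infty$, Lemma 4 and (2) show that whp
$$\omega(K_y)\ge\Big(1-\frac\epsilon{2\delta}\Big)\Omega\quad\text{for all }y.$$
The set $K_y$ is independent of the edges at $y$. Given a set $K_y$ of this weight, $y$ has at least $(1-\frac\epsilon{2\delta})d$ expected neighbors in it. By (1), $y$ is then weak with probability at most $n^{-\delta+\epsilon/2+o(1)}$. By Markov's inequality, whp there are at most $n^{1-\delta+\epsilon}$ weak vertices.

The weak vertices are determined by $I-A$. A given $u\in A$ thus has a weak neighbor with conditional probability at most
$$n^{1-\delta+\epsilon}\cdot n^{a+\epsilon-1+o(1)}=o(1).$$
So whp the set $A'$ of vertices of $A$ with no weak neighbor has size at least $|A|/2$. This set does not depend on the edges between $A$ and $J$.

Split $A'$ into $r$ nearly equal parts. It remains to find in each part two vertices with $k$ common neighbors in $J$.

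Let $N_1$ be the size of a part and let $N_2:=|J|$. Thin the edges between them to a common probability $q=n^{\min\{0,a+b-1\}-o(1)}$. Let $Z$ count the copies of $K_{2,k}$ with two vertices in the part. Grouping pairs of copies by their overlap gives
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}=O\Big(\sum_{i=1}^2\sum_{j=1}^kn^{-g(i,j)}\Big),\qquad g(i,j):=\log_n(N_1^iN_2^jq^{ij}).$$
The function $g$ is affine in each variable and nonnegative at $(0,0)$, $(2,0)$ and $(0,k)$. Hence $g(i,j)\ge\frac{ij}{2k}\,g(2,k)$.

If $a+b\le1$, then
$$g(2,k)=2\Phi(a)-k(3-\tau)(\beta-b)+o(1).$$
If $a+b>1$, then $g(2,k)\ge2\log_nN_1-o(1)$. In both cases $g(2,k)$ is bounded below by a positive constant, so $Z>0$ whp.

**Case $\delta=0$.** Here $\delta_c<0$, so $\Phi(0)>0$. Take $\epsilon>0$ and $b\in(0,\beta)$ with
$$c:=\Phi(0)-\epsilon-\tfrac k2(3-\tau)(\beta-b)>0,$$
and let $H:=\binom{|B_b|}k$.

By Lemma 6 and thinning, we can label the vertices of $Y'$ independently as follows. Each $k$-set $T\subseteq B_b$ is the label of $y$ with the same probability $n^{k(b-1)-o(1)}$, and otherwise $y$ has no label. The label $T$ implies $N_I(y)=N_G(y)=T$.

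The number of labeled vertices is binomial with mean $n^{c-o(1)}\sqrt H$, and their labels are independent and uniform. By the birthday bound, any given $\lceil\sqrt H\log n\rceil$ of these labels contain a repetition whp. So whp there are $r$ disjoint pairs with equal labels. By Lemma 3(i), these pairs lie in $K$ and satisfy Lemma 2.

Finally, return to the original labels. Exchanging the two vertices of such a pair is an automorphism of $G_2'$. Given $(G_1,G_2',G_2)$, the permutation $\pi_*$ is uniform over the isomorphisms from $G_2'$ to $G_2$. Its restriction to $K$ is thus uniform over at least $2^r$ values. Any estimator finds it with probability at most $2^{-r}+o(1)$, and $r$ is arbitrary. ∎

### E. The anchored estimator

*Proof of Theorem 4.* Fix $0<a<\min\{\beta,\delta_c\}$. Assume the conclusions of Lemma 3 for $b=a/2$ and $b=a/4$, and of Lemma 7 for $b=a/2$. Let $(M,\mu)$ maximize the score.

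We count the edges $\{u,y\}$ of $G_1\wedge_\mu G_2$ with $u\notin M_0$. All of them are edges of $G$.

- Those with $y\in B_{a/2}$ number at most $n^{-(\tau-2)a/2+o(1)}\omega(Q)$, by Lemmas 3(ii) and 7(i).
- Those with $y\in M_0\setminus B_{a/2}$ number at most $n^{-a/2+o(1)}\omega(Q)$, by Lemma 7(ii).
- For the rest, $y$ is one of the $O(n^{-a}\omega(Q))$ wrongly matched vertices, and its degree is at most $n^{a/2+o(1)}$.

Since $\tau-2<1$, the score of $\mu$ exceeds that of the identity on $M_0$ by at most $n^{-(\tau-2)a/2+o(1)}\omega(Q)$.

Let $R:=B_{a/4}\setminus M_0$, which contains $Q$. By Lemma 3(i), extending the identity from $M_0$ to $M_0\cup R$ raises its score by at least
$$\sum_{v\in R}\Big(\tfrac12|N_I(v)\cap B_{a/4}|-k\Big)\ge n^{-(\tau-2)a/4-o(1)}\omega(R).$$
If $R\neq\emptyset$, this contradicts the choice of $\mu$. So $\mu$ is correct on all of $B_{a/4}\supseteq B_a$.

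By Lemma 7(i), no $k$-core matching that extends $\mu$ has an error. The unique largest such matching is therefore $\pi_*|_K$.

Every expected degree in $I$ is at least $(1-o(1))d$. If $\delta>1$, then (1) and a union bound give $K=[n]$ whp. ∎

## V. Conclusion and discussion

On power-law graphs, the $k$-core estimator is error-free well beyond the range covered by [1]. For $\tau>3$, false $k$-core matchings do not exist. For $2<\tau<3$ they may exist, and the estimator then relies on vertices of degree exactly $k$ to rule them out.

Several cases remain open. Theorem 3 does not treat $\tau=3$ or the boundary $\min\{\delta,\beta\}=\delta_c$. Its assumption $d\ge d_0$ enters only through Lemma 5, and we do not know whether success requires it. For $\delta>0$, we have not determined when a false matching is strictly larger than the true one, so that every tie-breaking rule fails. Finally, for general edge probabilities, can the hypothesis of Theorem 1 be replaced by $\sum_i(\sum_js^2p_{ij}^2)^{k/2}\to0$?

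## Appendix A. Proof of Lemma 1

Take $\pi_*$ to be the identity, and put
$$\sigma:=\|\mathbf x\|_2,\quad\kappa:=\|\mathbf x_L\|_k,\quad N:=2(m+t),\quad\Gamma:=\max\{1,\sqrt N\kappa/\sigma\}.$$
Then $\rho=\sigma\kappa$ and $\kappa\le\sigma$. Also $x_v\le\sigma$ for all $v$, and $x_v\le\kappa$ for $v\in L$.

**Step 1: witnesses.** Fix a possible set of $m$ light and $t$ heavy errors, and view it as a partial injection $\nu$. Let $V$ be the set of vertices that occur in it, so $|V|\le N$. Extend $\nu$ by the identity outside $V$. The extension is injective, and every matching with this set of errors is a restriction of it.

Let $D$ be the set of first coordinates of the light errors. Put $S:=D\cup\nu(D)\subseteq L$ and $z:=|S|\ge m$. The light errors form directed paths and cycles on $S$; let $c$ be their number. The *root* of a path is its last vertex, and the root of a cycle is its smallest vertex. Every vertex of $S\setminus D$ is a root.

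A *witness* assigns to each $u\in D$ a $k$-set $T_u\not\ni u$ in the domain of $\nu$. It defines the edge sets
$$F_1:=\{\{u,y\}:u\in D,\ y\in T_u\},\qquad F:=F_1\cup\nu(F_1).$$
Every edge of $F$ has an endpoint in $S$. If some $k$-core matching has the given errors, then $F\subseteq G_1\cup G_2$ for some witness.

An edge $\{v,y\}$ has two *half-edges*: $(v,y)$, of weight $x_v$, located at $v$, and $(y,v)$, of weight $x_y$, located at $y$. The probability that $F\subseteq G_1\cup G_2$ is at most $2^{|F|}$ times the product of the weights of all half-edges of $F$. We sum this over the possible sets $F$, fixing one witness for each.

For $u\in D$ and $y\in T_u$, *mark* the half-edge $(u,y)$. If $\nu u\notin D$, also mark $(\nu u,\nu y)$. Each vertex of $S$ then carries exactly $k$ marked half-edges, and other vertices carry none. In particular, $|F|\ge kz/2\ge km/2$.

**Step 2: orbits.** The map $\nu:F_1\to F$ is injective, so it splits $F$ into directed paths and cycles. We call these *orbits*.

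An orbit of length $\ell$ can be listed as $\{\nu^iu,\nu^iy\}$, $0\le i<\ell$, for a *starting pair* $(u,y)$. Its half-edges form two *strands*, $(\nu^iu,\nu^iy)_{i<\ell}$ and $(\nu^iy,\nu^iu)_{i<\ell}$. The orbit is

- *outer* if one starting vertex, which we take to be $y$, lies outside $V$;
- *twisted* if it is a cycle and $\nu^\ell u=y$;
- *inner* otherwise.

A path has $\ell\ge2$. A cycle with $\ell=1$ is twisted, because $\nu$ fixes no vertex of $S$. So outer and inner orbits have $\ell\ge2$.

Call a strand *full* if it belongs to an inner orbit and all its half-edges are marked. We claim that
$$\text{there are at most }kc\text{ full strands.}\tag{9}$$

Consider a full strand, located at $u,\nu u,\dots,\nu^{\ell-1}u\in S$. If one of these vertices is outside $D$, it is a root. Otherwise the last half-edge is marked at a vertex of $D$, so its edge lies in $F_1$ and the orbit is a cycle. As the orbit is not twisted, $\nu^\ell u=u$. The strand then visits a whole cycle of light errors, including its root.

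Thus every full strand contains one of the $kc$ marked half-edges at roots. Strands are disjoint, which proves (9).

**Step 3: the weight of one orbit.** The *shape* of an orbit records its kind and its length $\ell$. It also records, for each of the $2\ell$ half-edges, whether it is marked, unmarked and in $S$, or outside $S$.

Fix a shape with $j$ unmarked half-edges and $f$ full strands. Let $j'$ of these $j$ half-edges lie outside $S$. Since every edge meets $S$, we have $j'\le\ell$.

Let $Z$ be the sum, over the possible starting pairs of this shape, of the product of the weights of the unmarked half-edges. We claim that
$$Z\le N\sigma^\ell\kappa^{j-\ell}\,\Gamma^f.\tag{10}$$
Since $\kappa\le\sigma$, it is enough to prove $Z\le N\sigma^i\kappa^{j-i}\Gamma^f$ for some $i\le\ell$.

*Outer orbits.* There are at most $N$ choices of $u$. The $\ell$ half-edges at $y$ contribute $\sum_yx_y^\ell\le\sigma^\ell$. The other unmarked half-edges lie in $S$ and have weight at most $\kappa$. Take $i=\ell$.

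*Twisted orbits.* There are at most $N$ choices of $u$, and $u$ determines $y$. Bound each weight by $\kappa$ inside $S$ and by $\sigma$ outside $S$. Take $i=j'$.

*Inner orbits with $j\ge2$.* Select two unmarked half-edges, taking as many as possible outside $S$. Sum the product of their weights over $(u,y)\in V^2$.

The powers of $\nu$ are injective. By Cauchy–Schwarz, the sum is at most $N\sum_vx_v^2$ if the two half-edges lie on the same strand. If they lie on different strands, it is at most $(\sum_{v\in V}x_v)^2$. Both quantities are at most $N\sigma^2$. Bound the other weights as in the twisted case, and take $i=\max\{j',2\}\le\ell$.

*Inner orbits with $j\le1$.* Here $f=2-j$. Using $\sum_{v\in V}x_v\le\sqrt N\sigma$, we get
$$Z\le N^{2-j/2}\sigma^j=N\sigma^2\kappa^{j-2}\big(\sqrt N\kappa/\sigma\big)^{2-j}.$$
Take $i=2$. This proves (10).

**Step 4: summing over witnesses.** Suppose that $F$ has $h$ edges and $r$ orbits. Listing the shapes and starting pairs of its orbits in any order gives $r!$ distinct lists, each of which determines $F$.

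There are at most $2^h3^h9^h=54^h$ sequences of $r$ shapes with total length $h$. The marked half-edges contribute $\prod_{v\in S}x_v^k$, and there are $2h-kz$ unmarked half-edges. By (9) and (10), the probability that some $k$-core matching has the given errors is at most
$$\Gamma^{kc}\prod_{v\in S}\Big(\frac{x_v}\kappa\Big)^k\sum_{r\ge0}\frac{N^r}{r!}\sum_{h\ge km/2}(108\rho)^h\ \le\ 2e^N(108\rho)^{km/2}\;\Gamma^{kc}\prod_{v\in S}\Big(\frac{x_v}\kappa\Big)^k.\tag{11}$$

**Step 5: summing over errors.** There are at most $n^{2t}$ choices for the heavy errors.

Fix $z$ and $c$, with $c\le z\le N$. Given $S$, the light errors are determined by the set of roots, the subset of roots that lie on cycles, and the images of the other vertices. This gives at most $4^zz^{z-c}$ choices. It remains to bound
$$P:=\sum_{S\subseteq L,\ |S|=z}\ \prod_{v\in S}(x_v/\kappa)^k.$$

By the definition of $\kappa$, we have $z!\,P\le1$. For a second bound, the AM–GM inequality gives $\prod_{v\in S}x_v^{k-2}\le(\sigma^2/z)^{z(k-2)/2}$, while $\sum_S\prod_{v\in S}x_v^2\le\sigma^{2z}/z!$. With $\Gamma_0:=\sqrt z\,\kappa/\sigma$, these give $z!\,P\le(z\Gamma_0^{-k})^z$.

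Combining the two bounds and using $c\le z$,
$$z!\,P\le\min\{1,z\Gamma_0^{-k}\}^c\le z^c\max\{1,\Gamma_0\}^{-kc}.$$
Since $\Gamma\le\sqrt{N/z}\,\max\{1,\Gamma_0\}$ and $(N/z)^z\le e^N$, we obtain
$$4^zz^{z-c}\,\Gamma^{kc}P\le4^z\,\frac{z^z}{z!}\Big(\frac Nz\Big)^{kz/2}\le\big(4e^{1+k/2}\big)^N.$$
There are at most $N^2$ pairs $(z,c)$, and $N=2(m+t)$. Summing (11) therefore proves the lemma. ∎

## Appendix B. Proofs of corollaries

*Proof of Corollary 1.* For (a), take all $x_i$ equal to $n^{-\alpha/2+o(1)}$. Then $\|\mathbf x\|_2\|\mathbf x\|_k=n^{1/2+1/k-\alpha+o(1)}\to0$.

For (b), take $x_i=w_i/\|\mathbf w\|_1^{1/2}$. Since $\tau>3$, we have $\sum_i\omega_i^2=O(n)$ and $\beta<1/2$. Hence $\|\mathbf x\|_2=n^{o(1)}$ and
$$\|\mathbf x\|_k^k\le x_1^{k-2}\|\mathbf x\|_2^2\le n^{(k-2)(\beta-1/2)+o(1)}.$$
Theorem 1 applies in both cases. ∎

*Proof of Corollary 2.* As in the proof of Theorem 4, $\delta>1$ gives $K=[n]$ whp. For $\tau>3$, apply Corollary 1(b).

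For $2<\tau<3$ and no cutoff, $\Phi(\theta)=3-\tau>0$. So $\delta_c<\theta<1/2<\min\{\delta,\beta\}$, and Theorem 3(b) applies. ∎

## Appendix C. Proofs of lemmas on degrees and cores

*Proof of Lemma 3.* Each count is a sum of independent Bernoulli variables. By (1) and a union bound, it suffices to estimate the means.

For (i), $b+\beta<1$ gives $q_{uj}\ge d\omega_un^b/\Omega$ for $j\in B_b$ and large $n$. The mean is therefore at least $n^{-(\tau-2)b-o(1)}\omega_u$.

For (ii), the means are at most $n^{o(1)}\omega_u$ and $n^{-1+o(1)}\omega_u\,\omega(B_b)$. By (2), $\omega(B_b)\le\bar\omega n^{1-(\tau-2)b}$.

For (iii), the mean is at most
$$n^{-2+o(1)}\omega_u\omega_v\sum_{y\notin B_b}\omega_y^2\le n^{b+\beta-1+o(1)}\omega_u.$$
∎

*Proof of Lemma 4.* Suppose that the conclusion fails for $U$. Repeatedly deleting vertices of degree less than $k$ from $I-U$ then removes more than $2\zeta n/3$ vertices. Let $A$ be the first $\lceil\zeta n/3\rceil$ of them. Fewer than $k|A|$ edges join $A$ to $[n]\setminus(A\cup U)$, which has at least $n/2$ vertices.

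For fixed $A$ and $U$, the expected number of such edges is at least $|A|d/(2\bar\omega)$. If $d\ge4k\bar\omega$, then (1) bounds the probability of this event by $\exp(-\zeta dn/(48\bar\omega))$. There are at most $3^n$ pairs $(A,U)$, so a large $d_1$ suffices. ∎

*Proof of Lemma 5.* Take $d_0\ge\max\{d_1(1/2,k,\tau),4k\bar\omega\}$. Lemma 4 gives $|K|\ge n/2$ whp. Put $\ell:=\lceil\log n\rceil$ and $c:=1/(32\bar\omega)$.

Suppose that $I-K$ has a component with at least $\ell$ vertices. We always have $\mathrm{core}_k(I-U)\subseteq K$. So, on the event of Lemma 4, some $\ell$-set $U$ has these three properties:

1. $|\mathrm{core}_k(I-U)|\ge n/2$;
2. each $v\in U$ has fewer than $k$ neighbors in $\mathrm{core}_k(I-U)$;
3. $I[U]$ is connected.

Condition on a graph $I-U$ with the first property. The other two are then independent. By (1), the second has probability at most $e^{-2cd\,\omega(U)}$.

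Summing over spanning trees with the weighted Cayley formula, the third has probability at most
$$(d/n)^{\ell-1}\omega(U)^{\ell-2}\prod_{v\in U}\omega_v.$$
Moreover, $\omega(U)^{\ell-2}\le\omega(U)^\ell\le\ell!\,(cd)^{-\ell}e^{cd\,\omega(U)}$. The sum over $U$ is therefore at most
$$\frac nd\Big(\frac1{cn}\sum_v\omega_ve^{-cd\omega_v}\Big)^\ell\le\frac nd\Big(\frac{\bar\omega e^{-cd}}c\Big)^\ell.$$
This is $o(1)$ once $d_0$ is large enough that $\bar\omega e^{-cd_0}/c\le e^{-2}$. ∎

*Proof of Lemma 6.* Each $y\in Y$ has $\omega_y=1+o(1)$, and has at most $n^{-\epsilon+o(1)}$ expected neighbors in $G[Y]$. Markov's inequality gives $|Y'|\ge|Y|/2$ whp.

The edges leaving $Y$ are independent of each other and of $G[Y]$. Since $\beta<1$, we have $q_{yj}=n^{o(1)}\omega_j/n=o(1)$ uniformly in $j$. Also $\sum_jq_{yj}\le(1+o(1))d$. Hence
$$\prod_j(1-q_{yj})\ge e^{-(1+o(1))d}=n^{-\delta-o(1)}.$$
Multiplying by $\prod_{j\in T}q_{yj}$ gives the stated bound.

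If $\delta=0$, then likewise $\prod_j(1-p_{yj})\ge e^{-(1+o(1))d/s^2}=n^{-o(1)}$, which gives the last claim. ∎
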